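# Gaussian or Linearly Growing: Exact Multiplicative Filters for Nondegenerate Analytic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiplicative Gaussian particle filter of Su, Lee and Zhang stores a belief as a weighted sum of base functions and uses sampling to keep the sum short. We ask when a filter of bounded size, in any continuous representation, can be exact.

In our setting the states form a connected analytic manifold of dimension $d$. The observation functions range over a class of bounded positive analytic functions that is closed under products and positive powers, has finite co-VC-dimension as a class on pairs of states, and resolves the states. The transition density is positive, uniformly analytic and nondegenerate, but otherwise arbitrary. We prove a dichotomy. Either the model is of Kalman–Beneš type in suitable global coordinates, or every continuous sufficient statistic at time $t$ has at least $t/(d^2+d+2)$ coordinates. For $d=1$ we remove nondegeneracy, and the only further filters of bounded size come from transitions of finite rank.

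We then return to weighted sums. If prediction is one-to-one and the base functions are integrable and linearly independent, every model outside the Kalman–Beneš class needs at least $T+1$ terms over $T$ steps in the worst case. This bound is attained.

## 1 Introduction

A filter compresses a growing record of observations into a description of the current belief. The Kalman filter does so without loss, using a fixed amount of memory. Most other filters for continuous states are approximate, and it is widely expected that this is unavoidable.

Su, Lee and Zhang (2020) give the question an algebraic form. They start from a class of base functions that is closed under multiplication and marginalization and has finite co-VC-dimension. Beliefs are weighted sums over this class, and a sampling step controls the number of terms. Their analysis is stated for general classes, while their filter uses Gaussians. This raises two questions. Could another class serve as well as the Gaussians? Could a better class, or a representation other than a weighted sum, make approximation unnecessary?

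In this paper, we answer both questions for analytic models under two main assumptions. The observation functions resolve the state and come with variable precision. The transition is nondegenerate, which holds in particular when distinct distributions have distinct predictions. We assume no additive noise, group structure, reversibility, mixing or underlying diffusion, and we prescribe no form for the beliefs.

We show that an exact filter of bounded size exists only if the state space is $\mathbb R^d$, the observation functions are exponentials of quadratics, and the transition is a Doob transform of a Gaussian kernel. In every other case the required memory grows linearly in time. Up to a constant factor, an exact filter then does no better than storing all its observations.

The proof uses closure under multiplication to make one observation arbitrarily sharp. If the dimension of the set of beliefs stops growing, this limit turns multiplication after the prediction step into a differential operator before it. These operators generate a Lie algebra whose elements all have order at most two. A dimension count across consecutive steps then produces the Gaussian coordinates. Finally, we apply the result to weighted sums and to robot localization.

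## 2 Background

Let $\mathcal X$ be a connected real-analytic manifold of dimension $d\ge1$, with a volume $dx$ that has a positive analytic density in charts. We write $y$ for the previous state and $x$ for the current one. The control is held fixed, which suffices for lower bounds. The transition is a kernel $k(x,y)$, normally the density $p(x\mid y)$, and prediction is the operator

$$(Pg)(x)=\int k(x,y)\,g(y)\,dy .$$

It acts on finite measures in the same way. The observation at time $t$ enters through its observation function $f_t=p(z_t\mid\cdot)$. Without normalization, the Bayes filter is

$$bel_t=f_t\cdot P\,bel_{t-1}. \tag{1}$$

The initial belief $bel_0$ is any nonzero finite positive measure.

### 2.1 Related Works

The basic exact filters are due to Kalman (1960) and Beneš (1981), with extensions by Daum (1986). They remain exact after a nonlinear change of coordinates (see Chipilski, 2023).

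In continuous time, the classification of finite-dimensional filters is studied through the estimation algebra (Brockett, 1980). Ocone (1981) showed that the functions in a finite-dimensional estimation algebra are at most quadratic. Hazewinkel, Marcus and Sussmann (1983) proved nonexistence for the cubic sensor. Yau and Hu (2005) classified the finite-dimensional algebras of maximal rank, and Kang, Salmon and Yau (2024) treated closed manifolds. We borrow two ideas from this literature: operators tangent to a family of beliefs form a Lie algebra, and repeated commutators with a Laplacian detect non-quadratic functions. There, the model supplies a second-order operator. In discrete time we are given only an integral kernel, so the operators must be constructed and their order bounded. The identity we derive for this purpose has the form studied in the bispectral problem (Duistermaat and Grünbaum, 1986).

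In discrete time, Sawitzki (1981) and Ferrante and Runggaldier (1990) connect finite-dimensional filters to exponential families under regularity conditions. Runggaldier and Spizzichino (2001) construct examples using Laplace transforms, and Sokoloski (2024) characterizes conjugacy in exponential-family latent variable models through a functional equation. These works give criteria and examples, whereas we determine the transition kernel itself.

A different line of work allows the size of the filter to grow. It includes Gaussian sums (Alspach and Sorenson, 1972) and computable filters (Chaleyat-Maurel and Genon-Catalot, 2006; Papaspiliopoulos and Ruggiero, 2014). Su et al. (2020) limit the growth by sampling, following Wrigley, Lee and Ye (2017). Cantelobre et al. (2024) limit it by replacing the transition with one of finite rank.

## 3 Theoretical Analysis: General Case

In this section, we state the main theorem and study what happens when the set of beliefs stops growing. We begin with definitions.

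**Definition 1 (co-VC-dimension).** The co-VC-dimension of a class of real functions is the largest $D$ for which there are members $F_1,\dots,F_D$ and thresholds $\lambda_1,\dots,\lambda_D$ such that every subset of $\{1,\dots,D\}$ equals $\{i:F_i(a)\ge\lambda_i\}$ for some input $a$.

**Definition 2 (Base class).** A base class $\mathcal B$ is a class of bounded positive analytic functions on $\mathcal X$ with the following properties.

- **(B1)** It is closed under products, positive scalar multiples and positive real powers.
- **(B2)** The class $\{f(x)g(x'):f,g\in\mathcal B\}$ has finite co-VC-dimension $D$.
- **(B3)** It *resolves the states*: its members separate points, their differentials span every cotangent space, and some member vanishes at infinity. The last condition is void if $\mathcal X$ is compact.

For example, let $H:\mathcal X\to\mathbb R^n$ be a proper analytic embedding. The functions $c\exp(-|z-H(x)|^2/2\sigma^2)$ form a base class. They describe the sensor $H$ with Gaussian noise whose known level $\sigma$ may vary between steps.

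**Definition 3 (Admissible kernel).** A positive, jointly analytic kernel $k$ is admissible if the following hold.

- **(K1)** $\sup_y\int k(x,y)\,dx<\infty$. Moreover, every $x$ has a complex neighborhood, in a chart, to which all the functions $k(\cdot,y)$ extend holomorphically with a common bound.
- **(K2)** It is *nondegenerate*: for some $y$, the functions $\partial_y^\alpha k(\cdot,y)$, $\alpha\in\mathbb N^d$, are linearly independent. We call such a point $y$ *free*.

Lemma 2 shows that (K2) holds whenever $P$ is one-to-one. It also holds for every kernel $k(x,y)=g(x-F(y))$ on $\mathbb R^d$ with $F$ a local diffeomorphism at one point. Indeed, the derivatives of a density $g$ are linearly independent, by the Fourier transform.

**Definition 4 (Gaussian model).** The model $(\mathcal B,k)$ is Gaussian if an analytic diffeomorphism identifies $\mathcal X$ with $\mathbb R^d$ so that every $\log f$, $f\in\mathcal B$, is a polynomial of degree at most two, and

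$$k(x,y)\,dx=\frac{h(x)}{h(y)}\,e^{q(x,y)}\,\lambda(dx). \tag{2}$$

Here $\lambda$ is Lebesgue measure, $h$ is positive, and $q$ is a polynomial of degree at most two.

Constant $h$ gives the Kalman filter, and $h=\cosh$ gives the standard example of Beneš.

**Lemma 1.** *The space $V=\operatorname{span}\log\mathcal B$ has dimension $N<2^{D+1}$.*

*Proof.* Suppose that $\log\mathcal B$ contains $n=2^{D+1}$ linearly independent functions $w_1,\dots,w_n$. Choose points $x_E$, indexed by $E\subseteq\{1,\dots,D+1\}$, at which their matrix of values is invertible. Put $w=\sum_j w_j$. By perturbing its coefficients we obtain $v_1,\dots,v_{D+1}\in\log\mathcal B$ with $v_i(x_E)>w(x_E)$ for $i\in E$ and $v_i(x_E)<w(x_E)$ otherwise.

Since $\mathcal X$ is connected, the range of a nonconstant $v\in\log\mathcal B$ is an interval, and scaling makes it as long as we wish. So there are points $x'_E$ and a constant $c$ with $w(x_E)+v(x'_E)=c$ for all $E$. The functions $e^{v_i(x)+v(x')}$ with threshold $e^c$ then realize all subsets of $\{1,\dots,D+1\}$, contradicting (B2). ∎

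Conversely, $N<\infty$ implies (B2), since more than $2N$ hyperplanes in $\mathbb R^{2N}$ cannot realize all sign patterns.

The set $\log\mathcal B$ is a convex cone spanning $V$. Let $\Omega$ be its interior. The convex function $w\mapsto\sup w$ is finite on $\Omega$, hence locally bounded. Consequently $ve^w$ is bounded for $v\in V$ and $w\in\Omega$. Each $w\in\Omega$ also tends to $-\infty$ at infinity: if $f\in\mathcal B$ vanishes at infinity, then $w-\epsilon\log f$ is bounded above for small $\epsilon>0$.

For $\mathbf w=(w_1,\dots,w_t)\in\Omega^t$, let $\Phi_t(\mathbf w)$ be the belief (1) with $f_i=e^{w_i}$. By (K1) and the bounds above, it is jointly analytic in $(\mathbf w,x)$, and we may differentiate under the integrals. Let $T_t(\mathbf w)$ be the span of its first partial derivatives in $\mathbf w$. This is a space of integrable analytic functions, and

$$T_{t+1}(\mathbf w,w)=e^{w}\big(P\,T_t(\mathbf w)+V\cdot P\Phi_t(\mathbf w)\big). \tag{3}$$

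Adding $w\in\Omega$ to the last entry of $\mathbf w$ multiplies both $\Phi_t$ and $T_t$ by $e^w$.

Put $r_t=\max_{\mathbf w}\dim T_t(\mathbf w)$, and call $\mathbf w$ *regular* if it attains the maximum. By analyticity, the regular points form a dense open set.

**Definition 5 (Summary).** Let $O\subseteq\Omega^t$ be nonempty and open. A summary of size $n$ on $O$ is a continuous map $S:O\to\mathbb R^n$. It is exact if $S(\mathbf w)$ determines the normalized belief.

**Theorem 1.** *Let $\mathcal B$ be a base class and $k$ an admissible kernel. Fix any initial belief, and put $\ell=d^2+d+2$.*

*(a) If the model is Gaussian, it has exact summaries of size $(d+1)(2d+1)$ at all times, and they can be updated recursively.*

*(b) Otherwise, $r_t\ge1+t/\ell$ for all $t\ge1$, and every exact summary at time $t$ has size at least $t/\ell$. More strongly, for each $t$ and $O$ there is $\delta>0$ with the following property. Every summary on $O$ of size less than $t/\ell$ takes the same value on two sequences whose normalized beliefs are at least $\delta$ apart in total variation.*

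Storing $\mathbf w$ is an exact summary of size $Nt$, so linear growth is the correct order in (b). Since $O$ is arbitrary, the noise level of the sensor above need only vary over a small interval.

### 3.1 Sharp Observations

Call $y$ a *peak* of $w\in\Omega$ if it is the unique maximizer of $w$ and the Hessian of $w$ at $y$ is negative definite.

**Lemma 2.** *Let $k$ be positive and analytic and satisfy (K1).*

*(i) If (K2) holds, almost every point is free. If (K2) fails, then $P$ is not one-to-one on finite signed measures, and for $d=1$ the kernel has finite rank.*

*(ii) There is a coordinate ball $U_0$ each of whose points is a peak of some $w\in\Omega$.*

*Proof.* (i) Let $Z_n$ be the set of $y$ at which the derivatives of order at most $n$ are linearly dependent. It does not depend on the chart. Locally it is the common zero set of the analytic determinants $\det[\partial_y^\alpha k(x_j,y)]$, so it is either null or all of $\mathcal X$. This proves the first claim.

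If no point is free, then $Z_n=\mathcal X$ for some $n$. Near a point where these derivatives have maximal rank, Cramer's rule gives a nonzero analytic differential operator $A$ with $Ak(x,\cdot)=0$ for all $x$. Then $P(A^*\chi)=0$ for all test functions $\chi$ supported there, where $A^*$ is the formal adjoint. For $d=1$, the functions $k(x,\cdot)$ solve one linear differential equation on an interval. By analyticity they span a finite-dimensional space on $\mathcal X$.

(ii) Since the differentials of $V$ span every cotangent space, almost every $w\in V$ is a Morse function (Guillemin and Pollack, 1974, §1.7). The convex function $w\mapsto\max w$ is differentiable almost everywhere on $\Omega$. Each maximizer $y$ gives the subgradient $v\mapsto v(y)$, and $V$ separates points, so the maximizer is unique almost everywhere. Hence some $w\in\Omega$ has a peak $y_*$.

For $y$ near $y_*$, choose a small $v\in V$ with $d(w+v)(y)=0$. We have $w+v\le w/2+C$ uniformly for small $v$. So the maximizers of $w+v$ stay in a compact set and approach $y_*$ as $v\to0$. Near $y_*$ the function $w+v$ is strictly concave in a chart, so $y$ is its peak. ∎

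Now let $y\in U_0$ be free, and let it be the peak of $w\in\Omega$ with $w(y)=0$. Choose coordinates $z$ centered at $y$ in which $w=-|z|^2/2+O(|z|^3)$. For an integrable analytic function $f$, Laplace's method gives the asymptotic expansion

$$m^{d/2}\int e^{mw}f\;\sim\;\sum_{j\ge0}m^{-j}\Lambda_j(f)\qquad(m\to\infty).$$

Each $\Lambda_j(f)$ is a linear combination of derivatives of $f$ at $y$ of order at most $2j$, and $\Lambda_0(f)=cf(y)$ with $c>0$.

Let $\mathbb K=\mathbb R((\varepsilon))$ be the field of formal Laurent series in $\varepsilon=1/m$, and let $\mathcal O$ be the ring of analytic germs at $y$. Extend $I(f)=\sum_j\varepsilon^j\Lambda_j(f)$ to a $\mathbb K$-linear map $\mathcal O\otimes\mathbb K\to\mathbb K$. Define the *formal prediction*

$$(\hat P\eta)(x)=I\big(\eta\,k(x,\cdot)\big).$$

For integrable analytic $\eta$, this is the expansion of $m^{d/2}P(e^{mw}\eta)(x)$. For every $\eta\in\mathcal O\otimes\mathbb K$, each Laurent coefficient of $\hat P\eta$ is a finite linear combination of the functions $\partial_y^\alpha k(\cdot,y)$.

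**Lemma 3.** *The map $\hat P$ is one-to-one on $\mathcal O\otimes\mathbb K$.*

*Proof.* Suppose $\hat P\eta=0$. Each Laurent coefficient of the map $f\mapsto I(\eta f)$ is a finite combination of derivatives of $f$ at $y$. It vanishes for all $f=k(x,\cdot)$, so it is zero because $y$ is free. Thus $I(\eta f)=0$ for all $f\in\mathcal O$, and by linearity $I(\eta^2)=0$.

Expand $\eta$ in monomials $z^\alpha\varepsilon^j$, and give such a monomial the weight $|\alpha|+2j$. If $\eta\ne0$, let $\kappa$ be the lowest weight that occurs, and let $\eta_0(z,\varepsilon)$ be the part of that weight. Then $\eta_0(z,1)$ is a nonzero polynomial. Rescaling $z$ by $\sqrt\varepsilon$ shows that the coefficient of $\varepsilon^\kappa$ in $I(\eta^2)$ is a positive multiple of $\int\eta_0(z,1)^2e^{-|z|^2/2}dz$. This is a contradiction. ∎

From now on we fix a free point $y_0\in U_0$ and a small ball $U\subseteq U_0$ around it. Differential operators are linear, with real analytic coefficients on $U$.

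### 3.2 Operators Tangent to the Beliefs

Consider any positive analytic family $\Phi(\theta)$ of functions on $\mathcal X$, where $\theta$ ranges over a connected open subset of a Euclidean space. Define $T(\theta)$ and regular points as above. Put

$$\mathfrak g(\Phi)=\{A:\ A\Phi(\theta)\in T(\theta)|_U\text{ for all regular }\theta\},$$

$$V(\Phi)=\{\varphi\text{ analytic on }\mathcal X:\ \varphi\,\Phi(\theta)\in T(\theta)\text{ for all regular }\theta\}.$$

The space $V(\Phi)$ is finite-dimensional, since multiplication by $\Phi(\theta)$ embeds it in $T(\theta)$.

**Lemma 4.** *The space $\mathfrak g(\Phi)$ is closed under commutators, and its elements of order zero are the restrictions of $V(\Phi)$. If $V\subseteq V(\Phi)$, every element of $\mathfrak g(\Phi)$ has order at most two.*

*Proof.* Restriction to $U$ is one-to-one on analytic functions. Near a regular point, a fixed set of partial derivatives of $\Phi$ forms a basis of $T(\theta)$. For $A,C\in\mathfrak g(\Phi)$, Cramer's rule therefore gives analytic vector fields $a,c$ in the parameter $\theta$ with $A\Phi=\partial_a\Phi$ and $C\Phi=\partial_c\Phi$ on $U$. Operators in the state commute with derivatives in $\theta$, so $AC\Phi=\partial_c\partial_a\Phi$. Hence

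$$[A,C]\Phi=[\partial_c,\partial_a]\Phi\in T(\theta)|_U .$$

If $\varphi\in\mathfrak g(\Phi)$ has order zero, then $\varphi=\eta/\Phi(\theta_0)$ on $U$ for a regular $\theta_0$ and some $\eta\in T(\theta_0)$. This extends $\varphi$ to $\mathcal X$, and the extension lies in $V(\Phi)$ by analytic continuation.

Now suppose that $A\in\mathfrak g(\Phi)$ has order $n\ge3$. View its principal symbol $\sigma$ as a symmetric $n$-linear form on covectors. Commuting $A$ successively with $\varphi_1,\dots,\varphi_n\in V(\Phi)$ gives

$$\sigma(d\varphi_1,\dots,d\varphi_n)\in V(\Phi). \tag{4}$$

Choose $y\in U$ with $\sigma_y\ne0$. Since $y$ is a peak, there are $\rho\in V$ and coordinates centered at $y$ with $\rho=|z|^2/2+O(|z|^3)$. By (4), the vector field $Y\varphi=\sigma(d\rho,\dots,d\rho,d\varphi)$ maps $V(\Phi)$ into itself. Its lowest-order part is $Y_0\varphi=\sigma_y(z,\dots,z,\nabla\varphi)$.

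Let the unit vector $e$ maximize $|\sigma_y(e,\dots,e)|$, and put $b=\sigma_y(e,\dots,e)\ne0$. By Lagrange multipliers, $\sigma_y(e,\dots,e,\cdot)=be$. So $Y_0$ is tangent to the line $z=se$ and acts there as $bs^{n-1}\partial_s$. It follows that $Y_0^j(|z|^2/2)\ne0$ for all $j$, and so $Y^j\rho$ vanishes at $y$ to order exactly $2+j(n-2)$. These infinitely many functions are linearly independent, although $V(\Phi)$ is finite-dimensional. This is a contradiction. ∎

Write $\mathfrak g_t=\mathfrak g(\Phi_t)$, $V_t=V(\Phi_t)$ and $n_t=\dim V_t$. Differentiating in $w_t$ shows that $V\subseteq V_t$. The space $V$ contains the constants, $d$ functions with independent differentials at $y_0$, and a function with a peak at $y_0$. Hence $n_t\ge N\ge d+2$.

### 3.3 Steps at Which the Dimension Does Not Grow

Call step $t$ *flat* if $r_{t+1}=r_t$.

**Lemma 5.** *For some $\mathbf w$ we have $\dim P\,T_t(\mathbf w)=r_t$, and so $r_{t+1}\ge r_t$. Suppose that step $t$ is flat and $U$ is small enough. Then for each $\varphi\in V_{t+1}$ there is a unique differential operator $D_\varphi$ on $U$ such that*

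$$D_\varphi\,k(x,\cdot)=\varphi(x)\,k(x,\cdot)\qquad\text{for all }x. \tag{5}$$

*Moreover, $D_\varphi^*\in\mathfrak g_t$.*

*Proof.* Let $\mathbf w$ be any regular point, put $g=\Phi_t(\mathbf w)$, and let $\eta_1,\dots,\eta_r$ be a basis of $T_t(\mathbf w)$. Take a free point $y\in U_0$ and a function $w$ as in Section 3.1. Let $\mathbf w_m$ be $\mathbf w$ with $mw$ added to its last entry.

By Lemma 3, the functions $\hat P\eta_i$ are linearly independent over $\mathbb K$. So $\det[\hat P\eta_i(x_j)]\neq0$ for some points $x_1,\dots,x_r$. The determinant $\det[P(e^{mw}\eta_i)(x_j)]$ is therefore nonzero for large $m$. Thus $\dim P\,T_t(\mathbf w_m)=r_t$, and (3) gives $r_{t+1}\ge r_t$.

Now let the step be flat. For large $m$ and any $w'\in\Omega$, the point $(\mathbf w_m,w')$ is regular and $T_{t+1}(\mathbf w_m,w')=e^{w'}P\,T_t(\mathbf w_m)$. So for $\varphi\in V_{t+1}$,

$$\varphi\cdot P(e^{mw}g)\in\operatorname{span}\{P(e^{mw}\eta_i):i\le r\}.$$

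The corresponding determinants of size $r+1$, at the points $x_1,\dots,x_r,x$, vanish for all large $m$. Their asymptotic expansions vanish as well. Cramer's rule over $\mathbb K$ gives

$$\varphi\cdot\hat Pg=\hat P\Big(\sum_i a_i\eta_i\Big),\qquad a_i\in\mathbb K. \tag{6}$$

The coefficient of $\varepsilon^0$ on the left is $cg(y)\,\varphi\,k(\cdot,y)$. Hence $\varphi\,k(\cdot,y)$ is a finite combination of the $\partial_y^\alpha k(\cdot,y)$.

This holds at every free $y\in U_0$. For some $n$, derivatives of order at most $n$ therefore suffice on a set of positive measure. The determinants expressing this dependence are analytic in $y$, so they vanish throughout $U_0$. Since $y_0$ is free, Cramer's rule gives an analytic operator $D_\varphi$ satisfying (5) near $y_0$. It is unique because free points are dense. In particular it is linear in $\varphi$, so one ball $U$ serves for all of $V_{t+1}$.

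Finally, take $y=y_0$. Insert (5) into the Laplace integral and integrate by parts, using a cutoff near $y_0$. The cutoff contributes only exponentially small terms, so

$$\varphi\cdot\hat Pg=\hat P\big(e^{-mw}D_\varphi^*(e^{mw}g)\big).$$

The argument on the right is a polynomial in $m=1/\varepsilon$ with constant term $D_\varphi^*g$. By (6) and Lemma 3, it equals $\sum_i a_i\eta_i$. Comparing coefficients of $\varepsilon^0$ shows that $D_\varphi^*g$ agrees with an element of $T_t(\mathbf w)$ near $y_0$, and hence on $U$. Since $\mathbf w$ was any regular point, $D_\varphi^*\in\mathfrak g_t$. ∎

We will only use finitely many flat steps, and we choose $U$ small enough for all of them. By Lemma 4, each $D_\varphi$ has order at most two.

Put $u=\log k$. Choose the coordinates on $U$ so that some $\rho_0\in V$ equals $|z|^2/2+O(|z|^3)$ at $y_0$, and define

$$\xi(x)=\nabla_y u(x,y_0)\in\mathbb R^d .$$

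The functions $1,\xi_1,\dots,\xi_d$ are linearly independent because $y_0$ is free.

**Lemma 6.** *If step $t$ is flat, then $n_{t+1}\le n_t$ and $n_{t+1}\le 1+d+d(d+1)/2$. If also $n_{t+1}=n_t$, then $\xi_1,\dots,\xi_d$ and $|\xi|^2$ belong to $V_{t+1}$.*

*Proof.* For $y\in U$, let $J_y$ be the space of second-order coefficient matrices, at $y$, of the operators in $\mathfrak g_t$. We claim that

$$n_{t+1}\;\le\;1+d+\dim J_y\;\le\;n_t. \tag{7}$$

For the first inequality, send $\varphi\in V_{t+1}$ to the coefficients of $D_\varphi$ at $y$. This map is one-to-one by (5). The second-order coefficients agree with those of $D_\varphi^*$, so they lie in $J_y$. There are $1+d$ other coefficients.

For the second inequality, take $\rho\in V$ with $\rho=|z|^2/2+O(|z|^3)$ in suitable coordinates at $y$. If $A\in\mathfrak g_t$ has second-order coefficient matrix $\sigma$, then $\tfrac12[[A,\rho],\rho]=\sigma(d\rho,d\rho)$ lies in $V_t$ and equals $z^{\top}\sigma_yz+O(|z|^3)$. This gives $\dim J_y$ independent functions that vanish to second order at $y$. The space $V_t$ also contains the constants and $d$ functions with independent differentials at $y$. This proves (7), and with it the two bounds.

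Now suppose $n_{t+1}=n_t$, so both inequalities in (7) are equalities for every $y\in U$.

The second equality, at $y_0$, says that the functions just listed span $V_t$. In particular $\rho_0$ is a combination of the functions $\sigma(d\rho_0,d\rho_0)$. Hence the identity matrix lies in $J_{y_0}$.

The first equality says that every choice of coefficients at $y$ with second-order part in $J_y$ comes from some $\varphi$. Choosing $\partial_i$ gives $\partial_{y_i}u(\cdot,y)\in V_{t+1}$ for every $y\in U$. Differentiating in $y$ gives $\Delta_yu(\cdot,y_0)\in V_{t+1}$. Choosing $\Delta$ at $y_0$ gives

$$\frac{\Delta_yk}{k}(\cdot,y_0)=|\xi|^2+\Delta_yu(\cdot,y_0)\in V_{t+1}.$$

Subtracting proves the lemma. ∎

## 4 Theoretical Analysis: Gaussians

Call step $t$ *rigid* if it is flat and $n_{t+1}=n_t$. We now show that two consecutive rigid steps force the model to be Gaussian.

### 4.1 Recovering the Coordinates

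**Lemma 7.** *Suppose that some step is rigid. Then there are analytic maps $\beta,\gamma:\mathcal X\to\mathbb R$ and $\tau:\mathcal X\to\mathbb R^d$, with $d\tau(y_0)$ invertible, such that*

$$u(x,y)=\beta(x)+\gamma(y)+\tau(y)\cdot\xi(x). \tag{8}$$

*For every rigid step $t$, the space $V_t$ consists of polynomials in $\tau$ of degree at most two, and it is closed under the derivatives $\partial_{\tau_i}$.*

*Proof.* Let step $t$ be rigid. By Lemmas 5 and 6, the operators $D_{\xi_i}$ and $D_{|\xi|^2}$ exist. Uniqueness in (5) gives

$$D_{|\xi|^2}=\sum_iD_{\xi_i}^2 .$$

The left side has order at most two, and squares of real principal symbols cannot cancel. So each $D_{\xi_i}$ has order at most one. At the free point $y_0$ it equals $\partial_i$.

Equation (5) now reads $\xi(x)=a(y)\nabla_yu(x,y)+b(y)$, where $a(y_0)$ is the identity. Solving for $\nabla_yu$ and integrating gives (8) for $y$ near $y_0$, with $\beta=u(\cdot,y_0)$ and $d\tau(y_0)$ the identity. Since $1,\xi_1,\dots,\xi_d$ are independent, $\gamma$ and $\tau$ are linear combinations of finitely many functions $u(x_j,\cdot)-\beta(x_j)$. So they do not depend on $t$, they extend to $\mathcal X$, and (8) holds everywhere.

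Use $\tau$ as coordinates near $y_0$. Then

$$D_{\xi_i}=\partial_{\tau_i}-\partial_{\tau_i}\gamma . \tag{9}$$

For $\varphi\in V_t$ we obtain $[D_{\xi_i}^*,\varphi]=-\partial_{\tau_i}\varphi\in V_t$.

The operator $A=D^*_{|\xi|^2}\in\mathfrak g_t$ has principal symbol $|\zeta|^2$ in the covector $\zeta$. So $[A,[A,[A,\varphi]]]$ has third-order symbol $8(\zeta\cdot\nabla_\tau)^3\varphi$. This vanishes by Lemma 4. Thus $\varphi$ is a polynomial in $\tau$ of degree at most two near $y_0$, and hence on $\mathcal X$. ∎

### 4.2 The Form of the Transition

**Lemma 8.** *If steps $s$ and $s+1$ are both rigid, the model is Gaussian.*

*Proof.* By Lemma 6 at step $s$, the functions $\xi_i$ and $|\xi|^2$ lie in $V_{s+1}$. By Lemma 7 at step $s+1$, they are polynomials in $\tau$ of degree at most two. Therefore $\xi=R\tau+c$ for a matrix $R$ and a vector $c$. The matrix is invertible because $1,\xi_1,\dots,\xi_d$ are independent.

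Every element of $V$ is also a polynomial in $\tau$ of degree at most two. By (B3), the map $\tau$ is therefore one-to-one, an immersion and proper. Its image is open and closed, so it is a diffeomorphism onto $\mathbb R^d$. We identify $\mathcal X$ with $\mathbb R^d$ through $\tau$, write $dx=\omega(x)\lambda(dx)$, and put

$$h=\omega e^{\beta},\qquad\psi=\beta+\gamma+\log\omega .$$

Then (8) is exactly (2) with $q(x,y)=\psi(y)+y\cdot(Rx+c)$. It remains to show that $\psi$ is a polynomial of degree at most two.

Consider the predicted beliefs $\Phi^-=P\Phi_s$, whose tangent spaces are $P\,T_s$. By Lemma 5 their maximal dimension is $r_s=r_{s+1}$. Put $\mathfrak g^-=\mathfrak g(\Phi^-)$, and let $\mathbf w$ be regular for $\Phi^-$. Then $\mathbf w$ is regular for $\Phi_s$. Also, for every $w\in\Omega$, the point $(\mathbf w,w)$ is regular for $\Phi_{s+1}$, with tangent space $e^wP\,T_s(\mathbf w)$. This gives two sources of elements of $\mathfrak g^-$.

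First, let $A\in\mathfrak g_{s+1}$. Then $e^{-w}A(e^w\Phi^-(\mathbf w))\in P\,T_s(\mathbf w)|_U$ for all $w\in\Omega$. Letting $w\to0$ gives $A\in\mathfrak g^-$. In particular $V\subseteq V(\Phi^-)$, so all elements of $\mathfrak g^-$ have order at most two.

Second, let $\varphi\in V_s$, which is a polynomial. Differentiation under the integral gives

$$e^{\beta}\,\varphi(R^{-\top}\nabla)\,e^{-\beta}\,\Phi^-(\mathbf w)=P\big(\varphi\,\Phi_s(\mathbf w)\big)\in P\,T_s(\mathbf w).$$

So the operator on the left lies in $\mathfrak g^-$. The space $V_s$ contains $\rho_0$, whose Hessian is positive definite, and it is closed under differentiation. Hence it contains all affine functions and a positive definite quadratic form.

Let $\mathfrak h=e^{-\beta}\mathfrak g^-e^{\beta}$. It is a Lie algebra of operators of order at most two. By the second source, it contains

$$\partial_1,\dots,\partial_d\quad\text{and}\quad E=\nabla^{\top}Q\nabla$$

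for some positive definite matrix $Q$. By the first source, applied to $D_{\xi_i}^*$ and $D_{|\xi|^2}^*$, and by (9), it contains

$$\partial_i+\partial_i\psi\quad\text{and}\quad C=\sum_i(\partial_i+\partial_i\psi)^2 .$$

Thus multiplication by $\partial_i\psi$ lies in $\mathfrak h$. Taking three commutators with $E$, as in Lemma 7, shows that $\partial_i\psi$ has degree at most two. So $\psi$ is a polynomial of degree at most three. Let $\psi_3$ be its cubic part.

The map $[E,\cdot]$ is a derivation that sends $x$ to $2Q\nabla$ and $\nabla$ to zero. Its fourth power kills $x^a\partial^b$ when $|a|<4$, and sends $x^a$ to $4!\,(2Q\nabla)^a$ when $|a|=4$. The only terms of $C$ of degree four in $x$ form the polynomial $G=|\nabla\psi_3|^2$. Hence $G(2Q\nabla)\in\mathfrak h$. This operator has order four unless $G=0$, so $\psi_3=0$. ∎

### 4.3 Proof of Theorem 1

(a) In the coordinates of (2), the belief has Lebesgue density

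$$h(x)\int e^{q_t(x,y)}\,h(y)^{-1}\,bel_0(dy),$$

where $q_1(x,y)=w_1(x)+q(x,y)$ and

$$q_{t+1}(x,y)=w_{t+1}(x)+\log\int e^{q(x,x')+q_t(x',y)}\lambda(dx').$$

The last integral is finite by (K1), so it is a convergent Gaussian integral. By induction, $q_t$ is a polynomial of degree at most two in $2d$ variables. Its $(d+1)(2d+1)$ coefficients form the required summary.

(b) Put $M=d(d+1)/2$, so that $\ell=2M+2$. Suppose that $\ell$ consecutive steps are flat. By Lemma 6, $n_t$ is nonincreasing along them, and after the first step it lies between $d+2$ and $d+1+M$. So it decreases strictly at most $M$ times, and the other steps, at least $M+2$ of them, are rigid. Two of these must be consecutive, and Lemma 8 makes the model Gaussian.

For a non-Gaussian model, the nondecreasing sequence $r_t$ therefore increases at least once in every $\ell$ steps. Since $r_1=N\ge d+2$,

$$r_t\ge d+2+\lfloor(t-1)/\ell\rfloor\ge1+t/\ell .$$

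Put $r=r_t$ and choose a regular point in $O$. For suitable states $x_1,\dots,x_r$, the map $\mathbf w\mapsto(\Phi_t(\mathbf w)(x_j))_j$ is a submersion there. So is the map to the $r-1$ ratios $\Phi_t(\mathbf w)(x_j)/\Phi_t(\mathbf w)(x_r)$. A local section of the latter embeds a sphere $\mathbb S^{r-2}$ in $O$ on which all normalized beliefs are distinct.

Let $\delta$ be the least total variation distance between the beliefs at antipodal points of this sphere. It is positive by compactness. A summary of size $n<t/\ell$ has $n\le r-2$. By the Borsuk–Ulam theorem, it takes the same value at some antipodal pair. ∎

## 5 Application to Weighted Sums and Robot Localization

### 5.1 Consequences of the Dichotomy

In one dimension, the classification needs no nondegeneracy assumption.

**Corollary 1.** *Let $d=1$, let $\mathcal B$ be a base class, and let $k$ be a positive analytic kernel satisfying (K1). Exact summaries of bounded size exist at all times if and only if the model is Gaussian or $k$ has finite rank.*

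*Proof.* If $k$ has infinite rank, it is admissible by Lemma 2, and Theorem 1 applies. If it has finite rank, every prediction is determined by its values at a fixed finite set of states. These values, together with $w_t$, form an exact summary. ∎

The next corollary addresses the two questions raised in the introduction.

**Corollary 2.** *Let $\mathcal B$ be a base class and $k$ an admissible kernel.*

*(i) If every $f\in\mathcal B$ is integrable and $Pf\in\mathcal B$, the model is Gaussian.*

*(ii) Suppose the model is not Gaussian, and every belief at time $t$ is a linear combination of $K$ base functions, with weights of either sign. Then $K\ge t/(N\ell)>t/(2^{D+1}\ell)$.*

*Proof.* Suppose all beliefs at time $t$ are combinations of $K$ base functions. Their values at suitable $r_t$ states fill an open subset of $\mathbb R^{r_t}$. These values also lie in finitely many smooth images of $V^K$, one for each choice of signs and zero weights. Hence $r_t\le KN$. Part (ii) follows from Theorem 1 and Lemma 1. For (i), start from a base function and take $K=1$. ∎

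In the framework of Su et al. (2020), the transition is a weighted sum of two-variable base functions. Closure under multiplication and marginalization makes each of them map one-variable base functions to one-variable base functions. Suppose the one-variable functions are integrable and satisfy Definition 2, and that just one term of the transition is admissible. Then (i) shows that the one-variable functions are exponentials of quadratics in suitable coordinates. Under these assumptions, the choice of Gaussians is forced.

The shape of the state space alone can also exclude an exact filter of bounded size. A planar robot has pose space $\mathbb R^2\times\mathbb S^1$, which is not diffeomorphic to $\mathbb R^3$. For every base class and every admissible motion model on this space, an exact summary at time $t$ has size at least $t/14$. The same bound holds for attitude estimation on $SO(3)$.

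### 5.2 A Sharp Bound on the Number of Terms

Let $K(T)$ be the least $K$ with the following property. For every initial belief in $\mathcal B$ and every sequence of at most $T$ observation functions in $\mathcal B$, the belief is a sum of at most $K$ base functions. Positive weights are absorbed into the functions. We set $K(T)=\infty$ if no such $K$ exists. For the Kalman filter, $K(T)=1$.

**Theorem 2.** *Let $\mathcal B$ be a base class of integrable functions in which pairwise non-proportional members are linearly independent. Let $k$ be admissible, with $P$ one-to-one on finite signed measures. If the model is not Gaussian, then $K(T)\ge T+1$ for all $T\ge1$. In every dimension, some such model attains equality for all $T$.*

*Proof.* We may assume $K(1)<\infty$. We regard exponents in $V$ modulo constants. The functions $e^v$ with distinct exponents are linearly independent, because a common translation moves any finite set of exponents into $\Omega$.

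For $a\in\log\mathcal B$, the prediction $Pe^a$ is thus a positive combination of functions $e^v$ over a unique finite set $\Gamma(a)$ of exponents. Since $K(1)<\infty$, we have $\Gamma(a)+\log\mathcal B\subseteq\log\mathcal B$, and hence $\Gamma(a)+\Omega\subseteq\Omega$.

For a finite set $A$ of exponents, put $\Gamma(A)=\bigcup_{a\in A}\Gamma(a)$. Positive terms cannot cancel. So a belief with exponent set $A$, followed by the observation function $e^w$, has exponent set $\Gamma(A)+w$.

Since $P$ is one-to-one, $|\Gamma(A)|\ge|A|$. Call $A$ *tight* if equality holds. As in the standard argument for Hall's marriage theorem, the intersection of two tight sets is tight:

$$|\Gamma(A\cap A')|\le|\Gamma(A)|+|\Gamma(A')|-|\Gamma(A\cup A')|\le|A\cap A'| .$$

We claim that for each nonempty finite $A\subseteq\log\mathcal B$, some translate $A+w$ with $w\in\Omega$ is not tight. Suppose otherwise. Choose a linear functional that is one-to-one on $A$, with maximizer $a_+$ and minimizer $a_-$. Choose $w_0\in\Omega$ with $w_0+a_+-a_-\in\Omega$. For all $w\in w_0+\Omega$, the set

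$$(A+w)\cap(A+w+a_+-a_-)=\{a_++w\}$$

is then tight. So $\Gamma(a)$ is a single exponent for every $a$ in the open set $O=a_++w_0+\Omega$, and $\Gamma(a)+O\subseteq O$.

Start from an exponent in $O$ and use observation functions with exponents in $O$. The belief is always a single function $e^v$, so $T_t\subseteq\Phi_tV$ on $O^t$. Regular points are dense, so $r_t\le N$ for all $t$. This contradicts Theorem 1 and proves the claim.

If the exponent set $A$ occurs at time $t$, then so does $A+w$. It suffices to multiply the last observation function, or the initial belief, by $e^w$. The claim therefore lets us gain at least one term at every step, and $K(T)\ge T+1$.

For equality, let $\mathcal B$ be the Gaussians on $\mathbb R^d$, which have the required independence (Yakowitz and Spragins, 1968). Take a random walk with resets,

$$k(x,y)=\tfrac12\,\mathcal N(x;y,I)+\tfrac12\,\mathcal N(x;0,I).$$

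If $P\nu=0$, then $\nu$ has total mass zero and its Gaussian convolution vanishes, so $\nu=0$. For $y\ne0$, the function $\log k(\cdot,y)-\log k(\cdot,0)$ is nonconstant and bounded below. In a Gaussian model it would be affine in the coordinates of (2), so this model is not Gaussian. Each step adds at most one term, as in online changepoint detection (Adams and MacKay, 2007). Hence $K(T)=T+1$. ∎

## 6 Examples and Discussion

Three examples show why the main assumptions of Theorem 1 are needed.

**Nondegeneracy.** A kernel of finite rank has exact summaries of bounded size on any manifold, by the proof of Corollary 1.

**Variable precision.** On $\mathbb R$, consider the unnormalized admissible kernel

$$k(x,y)=e^{-x^2+4xy-7y^2}\cosh(16y-4x).$$

It is not of the form (2) in any coordinate, since $\partial_x\partial_y\log k$ is not a product of a function of $x$ and a function of $y$. A Gaussian integral shows that $P(e^{\theta y-y^2})$ is proportional to $e^{\theta x/4-x^2/2}$. With the observation functions $e^{zx-x^2/2}$ of a sensor with fixed unit variance, the beliefs $e^{\theta x-x^2}$ are preserved, and $\theta$ is updated to $\theta/4+z$. So a kernel tuned to one noise level can have a non-Gaussian exact filter. Theorem 1 shows that this is lost once the noise level varies over an interval.

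**Resolving the states.** Let $x_t=Z_t^2\in(0,\infty)$, where $Z_t$ equals $Z_{t-1}/2$ plus standard Gaussian noise. The observation functions $ce^{-ax}$, $a>0$, satisfy Definition 2, except that none vanishes at the end $x=0$ of the state space. The beliefs $x^{-1/2}e^{-bx}$ form an exact one-parameter filter. The kernel contains the factor $\cosh(\sqrt{xy}/2)$, so the model is not Gaussian.

## 7 Conclusions and Future Work

We have classified the exact filters of bounded size for admissible analytic kernels and state-resolving observation functions of variable precision. They are the Kalman–Beneš filters, up to a change of coordinates. All other such models need memory linear in time. When prediction is one-to-one and the base functions are integrable and independent, weighted sums need at least $T+1$ terms. A filter with a fixed budget must therefore approximate, whether by sampling or by other means.

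Several questions remain. Our proof does not cover sensors that observe only part of the state, or degenerate kernels in dimension two and higher. It also gives no explicit value for the error $\delta$ in Theorem 1. A quantitative version would relate the memory of an approximate filter to the distance of its model from the Gaussian class.
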